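\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bM}{\mathbf M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Proof of the Wang--Zhang Bound for Sampling Points
in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Zhang estimated the accuracy that is lost when the optimal
Karhunen--Lo\`eve subspace of a reproducing kernel Hilbert space is
replaced by the span of the kernel at $n$ sampling points. We prove their
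theorem by writing down one approximant and expanding a square. The argument
uses neither the projection onto the kernel space, nor a distance between
subspaces, nor an infinite eigenfunction expansion. It gives the estimate in
a stronger form, quadratic in their error parameter, and an example shows
that this form is sharp.

\smallskip
\noindent{\bf Keywords:} sampling points, reproducing kernels, dual bases,
the Karhunen--Lo\`eve transform
\end{abstract}

\section{Introduction}

A finite sample seldom determines a function, and how much it reveals depends
on where it is taken. In a reproducing kernel Hilbert space (RKHS)
\cite{Aronszajn} this dependence has a geometric description. The best
reconstruction in the worst case is minimal norm interpolation \cite{MR},
which is the orthogonal projection onto the span of the kernel at the sampling
points. To choose $n$ points is therefore to choose a subspace of a special
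kind, called a kernel space. If all $n$-dimensional subspaces were allowed,
the integrated squared error would be least for the Karhunen--Lo\`eve subspace,
spanned by $n$ leading eigenfunctions of an integral operator \cite{WZ,SS}.

The main theorem of Wang and Zhang \cite[Theorem 4.3]{WZ} bounds the difference
between the errors of these two subspaces through the largest eigenvalue of an
$n\times n$ matrix. Their proof estimates the difference by the distance
between two orthogonal projections. That distance is then computed by solving
normal equations, taking square roots of two Gram matrices, and finding the
norm of a $2n\times2n$ block matrix.

The shortest alternative that we know of can be assembled from later work.
Schreiber \cite[(3), (8), (10)]{Schreiber} completes the eigenfunctions to an
orthonormal basis of the RKHS, writes the error as a trace, expands the trace
in this basis, and evaluates its terms by the interpolation formula with the
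inverse kernel matrix. A similar expansion is \cite[Lemma 2.6]{RW}. If one
discards the tail and estimates the remaining terms by the eigenvalue formula
in \cite[Theorem 2]{HNT}, one obtains the theorem, already in the quadratic
form proved below. Quadratic estimates of this type are also familiar for the
Rayleigh--Ritz method \cite{KA}. Our contribution is thus the proof rather
than the inequality.

In this note we dispense with the complete basis, the trace and the
interpolation formula. An upper bound for a distance needs only one good
approximant. We get one from the Karhunen--Lo\`eve approximant by replacing its
$n$ eigenfunctions with their dual basis in the kernel space, shrunk by a
scalar. All sums are finite, and the only matrix inequality needed is that a
diagonal entry of a Hermitian matrix is at most its largest eigenvalue.
Without the shrinking, this is the approximant used for column selection by
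Boutsidis, Drineas and Magdon-Ismail \cite[Lemma 3.1]{BDM}. The shrinking is
what makes it give the sharp estimate.

The theorem is stated in Section 2. For completeness, Section 3 derives the
Karhunen--Lo\`eve transform, which supplies the eigenfunctions in the
statement. The whole proof of the theorem is in Section 4 and can be read
directly after Section 2. Section 5 shows sharpness. The appendix recovers the
exact distance formula of \cite{WZ}, although our proof does not need it.

\section{Formulation}

Let $\cH_K$ be an RKHS on a metric space $X$, with norm $\|\cdot\|$ and inner
product $(\cdot,\cdot)$, linear in the first argument. Writing
$K_x:=K(x,\cdot)$, we have
$$
f(x)=(f,K_x),\qquad K(x,y)=(K_x,K_y),\qquad f\in\cH_K,\ x,y\in X.
$$
Let $\mu$ be a finite positive Borel measure on a compact set
$\Omega\subseteq X$, and let $K$ be continuous on $\Omega\times\Omega$. For a
finite-dimensional subspace $V$ of $\cH_K$ put
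$$
\cE(V):=\int_\Omega\dist^2(K_t,V)\,d\mu(t),\qquad
K_\Omega:=\int_\Omega K(t,t)\,d\mu(t).
$$
The relation $(Tf,g)=\int_\Omega f\overline g\,d\mu$ defines a compact positive
operator $T$ on $\cH_K$ (see Section 3). Fix $n\le\dim\cH_K$, and let
$e_1,\dots,e_n$ be orthonormal eigenfunctions for its $n$ largest eigenvalues
$\lambda_1\ge\dots\ge\lambda_n\ge0$. The eigenvalue equation reads
\begin{equation}\label{eigen}
\int_\Omega e_k(t)\overline{f(t)}\,d\mu(t)=\lambda_k(e_k,f),
\qquad f\in\cH_K,\ 1\le k\le n.
\end{equation}

Given sampling points $\cX=\{x_1,\dots,x_n\}\subseteq X$, the two subspaces to
be compared are
$$
\cS_\cX:=\spn\{K_{x_1},\dots,K_{x_n}\},\qquad
\cS_T:=\spn\{e_1,\dots,e_n\}.
$$
Introduce the matrices $K[\cX]:=[K(x_j,x_k)]_{j,k=1}^n$ and
$\bE:=[e_k(x_j)]_{j,k=1}^n$, with $j$ as the row index. When $\bE$ is
nonsingular, set
$$
\kappa:=\lambda_{\max}\bigl(K[\cX]^T(\bE\bE^*)^{-1}\bigr).
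$$
We shall see that the eigenvalues of this matrix are real and that
$\kappa\ge1$. The theorem of Wang and Zhang asserts that, for nonsingular $\bE$,
\begin{equation}\label{target}
\cE(\cS_\cX)-\cE(\cS_T)\le 2K_\Omega\sqrt{1-\frac1\kappa}.
\end{equation}
They work under the further assumptions that $\lambda_n>0$ and that $K[\cX]$
and $K[\cX]^T-\bE\bE^*$ are nonsingular. We make none of these assumptions.

\section{The Karhunen--Lo\`eve transform}

We prove \cite[Theorem 3.1]{WZ} in its full generality. The arguments of this
section are classical. The optimality statement is Ky Fan's principle
\cite{Fan}, and the dimension count is the usual one for best-fit subspaces
\cite[Chapter 3]{BHK}.

Let $(\Omega,\mu)$ be a measure space and $\cH$ a Hilbert space of dimension at
least $n$. Let $F:\Omega\to\cH$ be weakly measurable, with values in a
separable closed subspace $\cH_0$, and suppose that
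$C_F:=\int_\Omega\|F\|^2d\mu<\infty$. In this setting
$\cE(V):=\int_\Omega\dist^2(F,V)\,d\mu$.

\begin{thm}\label{KL}
The formula $(Tu,v)=\int_\Omega(u,F)(F,v)\,d\mu$ defines a compact positive
operator $T$ on $\cH$. An $n$-dimensional subspace minimizes $\cE$ if and only
if it is spanned by orthonormal eigenvectors for the $n$ largest eigenvalues
of $T$.
\end{thm}

\begin{proof}
The sesquilinear form is nonnegative and bounded by $C_F\|u\|\|v\|$, so it
defines a bounded positive operator. Take orthogonal projections $P_m$ of
finite rank that converge pointwise to the identity on $\cH_0$. By the
definition of $T$ and dominated convergence,
$$
\|T-TP_m\|\le\int_\Omega\|F-P_mF\|\,\|F\|\,d\mu\longrightarrow0.
$$
Hence $T$ is compact. Let $e_1,\dots,e_n$ be orthonormal eigenvectors for its
largest eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. By the spectral theorem, a
unit vector $v$ orthogonal to $e_1,\dots,e_{j-1}$ satisfies
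$(Tv,v)\le\lambda_j$, with equality only if $Tv=\lambda_jv$.

Given an $n$-dimensional subspace $V$, choose unit vectors $v_n,\dots,v_1\in V$,
in this order, with $v_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to
$v_{j+1},\dots,v_n$. This is possible because each choice is subject to only
$n-1$ linear conditions. The $v_j$ form an orthonormal basis of $V$, so
$$
\cE(V)=C_F-\sum_{j=1}^n(Tv_j,v_j)\ge C_F-\sum_{j=1}^n\lambda_j
=\cE(\spn\{e_1,\dots,e_n\}).
$$
Equality forces $Tv_j=\lambda_jv_j$ for every $j$.
\end{proof}

The setting of Section 2 is the case $F(t)=K_t$. This map is continuous on the
compact set $\Omega$, so its range is bounded and separable.

\section{Subspace approximation}

Since $(K_t,e_k)=\overline{e_k(t)}$, the point of $\cS_T$ nearest to $K_t$ is
$\sum_{k=1}^n\overline{e_k(t)}e_k$. We first find the cost of keeping these
coefficients while changing the vectors. All sums run from $1$ to $n$.

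\begin{lemma}\label{replace}
We have $\cE(\cS_T)=K_\Omega-\sum_k\lambda_k$ and, for all
$v_1,\dots,v_n\in\cH_K$,
\begin{equation}\label{identity}
\int_\Omega\Bigl\|K_t-\sum_k\overline{e_k(t)}v_k\Bigr\|^2d\mu(t)
=\cE(\cS_T)+\sum_k\lambda_k\|e_k-v_k\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The integrand equals
$$
K(t,t)-2\re\sum_ke_k(t)\overline{v_k(t)}
+\sum_{k,l}e_l(t)\overline{e_k(t)}\,(v_k,v_l).
$$
By (\ref{eigen}), its integral is
$$
K_\Omega+\sum_k\lambda_k\bigl(\|v_k\|^2-2\re(e_k,v_k)\bigr)
=K_\Omega-\sum_k\lambda_k+\sum_k\lambda_k\|e_k-v_k\|^2.
$$
The choice $v_k=e_k$ gives the first assertion, and the second follows.
\end{proof}

Next we find vectors of the kernel space that are close to the $e_k$.

\begin{lemma}\label{dual}
If $\bE$ is nonsingular, then $\kappa\ge1$ and there are
$v_1,\dots,v_n\in\cS_\cX$ with $\|e_k-v_k\|^2\le1-1/\kappa$ for every $k$.
\end{lemma}

\begin{proof}
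A function $g=\sum_jc_jK_{x_j}$ satisfies $(g,e_l)=(\bE^*\mathbf c)_l$ and
$\|g\|^2=\mathbf c^*K[\cX]^T\mathbf c$. Let $g_k$ be the function whose
coefficient vector $\mathbf c$ is the $k$th column of $(\bE^*)^{-1}$. Then
\begin{equation}\label{gram}
(g_k,e_l)=\delta_{kl},\qquad \|g_k\|^2=\bM_{kk},\qquad
\mbox{where }\ \bM:=\bE^{-1}K[\cX]^T(\bE^*)^{-1}.
\end{equation}
The Hermitian matrix $\bM$ is similar to
$\bE\bM\bE^{-1}=K[\cX]^T(\bE\bE^*)^{-1}$, so its largest eigenvalue is
$\kappa$. Thus $1=|(g_k,e_k)|^2\le\|g_k\|^2\le\kappa$, and $v_k:=g_k/\kappa$
satisfies
\[
\|e_k-v_k\|^2=1-\frac2\kappa+\frac{\|g_k\|^2}{\kappa^2}\le1-\frac1\kappa.
\qedhere
\]
\end{proof}

\begin{thm}\label{main}
If $\bE$ is nonsingular, then
\begin{equation}\label{sharp}
\cE(\cS_\cX)-\cE(\cS_T)
\le\Bigl(1-\frac1\kappa\Bigr)\sum_k\lambda_k
\le K_\Omega\Bigl(1-\frac1\kappa\Bigr).
\end{equation}
In particular, (\ref{target}) holds.
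\end{thm}

\begin{proof}
Insert the vectors of Lemma \ref{dual} into (\ref{identity}). They lie in
$\cS_\cX$, so the left side is at least $\cE(\cS_\cX)$. This gives the first
inequality. The second holds because
$K_\Omega-\sum_k\lambda_k=\cE(\cS_T)\ge0$. Finally, (\ref{target}) follows
since $s\le\sqrt s$ for $0\le s\le1$.
\end{proof}

The rule proposed in \cite{WZ} is to choose the sampling points so as to
minimize $\kappa$. The same rule minimizes the stronger bound (\ref{sharp}).

\section{An extremal example}

Both inequalities in (\ref{sharp}) can be equalities, for any prescribed $n$,
$\kappa>1$ and $\lambda_1\ge\dots\ge\lambda_n>0$. Let $X=\Omega$ consist of
$2n$ points $x_1,\dots,x_n,y_1,\dots,y_n$, and let $\mu$ have mass $\lambda_k$
at $y_k$ and no other mass. With $b_1,\dots,b_{2n}$ the standard basis of
$\bC^{2n}$ and $0<\tau<1$, define
$$
\Phi(y_k):=b_k,\qquad
\Phi(x_k):=\sqrt\tau\,b_k+\sqrt{1-\tau}\,b_{n+k},\qquad
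K(x,y):=(\Phi(x),\Phi(y)).
$$
This kernel is strictly positive definite, and $u\mapsto(u,\Phi(\cdot))$
identifies $\bC^{2n}$ with $\cH_K$. We have $Tb_k=\lambda_kb_k$ and
$Tb_{n+k}=0$, so we may take $e_k=b_k$. Then $K[\cX]=\mathbf I$,
$\bE=\sqrt\tau\,\mathbf I$ and $\kappa=1/\tau$. Moreover,
$\dist^2(b_k,\cS_\cX)=1-\tau$ for $k\le n$. Therefore
$$
K_\Omega=\sum_k\lambda_k,\qquad \cE(\cS_T)=0,\qquad
\cE(\cS_\cX)=K_\Omega\Bigl(1-\frac1\kappa\Bigr).
$$

\section{Appendix: the distance formula}

The dual basis also gives \cite[Lemma 4.2]{WZ}, which explains the geometric
meaning of $\kappa$. Let $P$ and $Q$ be the orthogonal projections onto
$\cS_\cX$ and $\cS_T$. We use the standard splitting
$P-Q=(I-Q)P-Q(I-P)$ from the theory of the aperture of two subspaces
\cite{AG}. Its two terms have orthogonal ranges, so
\begin{equation}\label{split}
\|(P-Q)f\|^2=\|(I-Q)Pf\|^2+\|Q(I-P)f\|^2,\qquad f\in\cH_K.
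\end{equation}

\begin{prop}
If $\bE$ is nonsingular, then $\|P-Q\|=\sqrt{1-1/\kappa}$. Otherwise
$\|P-Q\|=1$.
\end{prop}

\begin{proof}
Let $\bE$ be nonsingular and put $\delta:=\sqrt{1-1/\kappa}$. The functions
$g_k$ in (\ref{gram}) form a basis of $\cS_\cX$. For $\mathbf a\in\bC^n$ let
$g:=\sum_ka_kg_k$ and $e:=\sum_ka_ke_k$. Then $Qg=e$ and
$\|g\|^2=\mathbf a^*\bM\mathbf a\le\kappa\|e\|^2$. It follows that
\begin{align}
\|g-e\|^2&=\|g\|^2-\|e\|^2\le\delta^2\|g\|^2,\label{first}\\
\|e-g/\kappa\|^2&=(1-2/\kappa)\|e\|^2+\|g\|^2/\kappa^2\le\delta^2\|e\|^2.
\nonumber
\end{align}
Hence $\|(I-Q)P\|\le\delta$ and $\|Q(I-P)\|=\|(I-P)Q\|\le\delta$. Applying
these bounds to $Pf$ and $(I-P)f$ in (\ref{split}), we get
$$
\|(P-Q)f\|^2\le\delta^2\|Pf\|^2+\delta^2\|(I-P)f\|^2=\delta^2\|f\|^2.
$$
If $\mathbf a$ is an eigenvector of $\bM$ for $\kappa$, then (\ref{first}) is
an equality. As $(P-Q)g=g-e$, this proves $\|P-Q\|=\delta$.

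If $\bE\mathbf a=0$ for some $\mathbf a\ne0$, then $e=\sum_ka_ke_k$ is nonzero
and vanishes on $\cX$. Thus $Pe=0$ and $Qe=e$, so $\|P-Q\|\ge1$. The opposite
inequality follows from (\ref{split}).
\end{proof}

\end{document}
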